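# Forecasting the Date of Polarization in the Attractor-Based Coevolving Dot Product Random Graph Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the attractor-based coevolving dot product random graph model of Yang and Sussman, groups that start with the same latent distribution can stay mixed for a while and then separate. We ask how long the network must be watched before the date of separation can be named. Under a spectral condition, which we verify on explicit parameter ranges, a network of $n$ nodes polarizes at time $\log n/(2\log\lambda)+O_p(1)$, where $\lambda>1$ depends on the unknown parameters. The optimal error of a forecast made at time $T$ has order $\lambda^{-T}\log n$, until this quantity becomes bounded. This gives a sharp threshold at $T=\log_\lambda\log n$. After the threshold, two edge counts per snapshot give the date to within one step. Before it, even an observer of all latent positions cannot achieve bounded error. The lower bound requires nodes of small degree to be rare. If the initial graph has polynomially many isolated and pendant nodes, any diverging number of snapshots suffices.

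## 1 Introduction

Coevolving latent space models describe networks in which the positions of the nodes generate edges and the edges in turn move the nodes. Zhu et al. [2] used such a model to separate attraction within groups from repulsion between them. Yang and Sussman [1] introduced a dot product version, the ABCDPRGM, and studied the estimation of its four coefficients from two snapshots.

Figure 2 of [1] shows a phenomenon outside the scope of that theory. All groups start from one distribution. They remain indistinguishable for several steps, and then they move apart. During the quiet period the within-group and between-group attractors nearly coincide, so the limiting design matrix, which [1] assumes to be nonsingular, is singular. Yet this is the period in which a warning would be useful. How early can an observer say *when* the network will polarize?

We show that the quiet period has length of order $\log n$ and that its end becomes predictable at time $\log\log n/\log\lambda$. The mean-field trajectory does not determine the growth rate $\lambda$, which must therefore be learned from fluctuations. By time $T$ these carry information of order $\lambda^{2T}$, whatever the size of the network, while a forecast needs $\lambda$ to precision $1/\log n$. The exception is a network with many pendant nodes. Such a node responds to a single neighbor, and so reveals the force that averaging hides.

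Several lines of earlier work are close. Ganguly, Spiliopoulos and Sussman [3], and Ganguly and Spiliopoulos [4], prove mean-field limits for coevolving networks over fixed time horizons. Hayes and Levin [5] show that collinear neighborhood averages can make least squares inconsistent in a static model. Logarithmic exit times from unstable equilibria are classical [6, 7], as is the exponential estimation rate in explosive autoregression [8], and our proofs use both mechanisms. Wang and Yang [9] forecast crossing times from initial fluctuations in a particle system with known dynamics. Baek et al. [10] give Cramér–Rao obstructions to early forecasts in epidemic and adoption models. Our contribution is a matching pair of bounds for the forecast of a random polarization date, with unknown coefficients and unobserved positions.

Section 2 defines the model and the date of polarization. Section 3 describes two forecasts, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

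## 2 The Dynamic Model and Related Definitions

| Notation | Definition |
|---|---|
| $\mathbf e_j,\ \mathbf 1$ | Standard basis vectors and the all-one vector in $\mathbb R^{p+1}$ |
| $\Delta$ | $\{z\in[0,1]^{p+1}:\sum_j z_j=1\}$ |
| $\langle z,w\rangle$ | $\sum_{j\le p}z_jw_j$ |
| $r(z),\ u(z)$ | $\sum_{j\le p}z_j$ and $(z_1,\dots,z_p,0)/r(z)$ |
| $s,\ \theta$ | $\beta_2+\beta_3$ and $\beta_2-\beta_3/(K-1)$ |
| $C,\ c$ | Positive constants, independent of $n$ and $t$ |
| w.h.p. | With probability tending to one as $n\to\infty$ |

*Table 1: Table of Notations*

The $n$ nodes form $K\ge2$ known groups of equal size. Node $i$ has position $Z_{i,t}\in\Delta$. Given the positions, the edges $Y_{ij,t}$, $i<j$, are independent with probabilities $\langle Z_{i,t},Z_{j,t}\rangle$. The attractors $A^w_{i,t}$ and $A^b_{i,t}$ are the mean positions of the neighbors of $i$ inside and outside its group. An empty mean is $\mathbf e_{p+1}$, whose first $p$ coordinates vanish, as in [1]. The nodes then move independently:

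$$Z_{i,t+1}\sim\operatorname{Dir}(\alpha_{i,t+1}),\qquad \alpha_{i,t+1}=\exp\{\beta_1Z_{i,t}+\beta_2A^w_{i,t}+\beta_3A^b_{i,t}+\beta_4\mathbf 1\}.\tag{1}$$

We assume a *well-mixed start*: the $Z_{i,0}$ are i.i.d. with law $\mu_0=\int\operatorname{Dir}(\alpha)F(d\alpha)$, where $F$ has compact support in $(0,\infty)^{p+1}$.

**Definition 1.** Let $Q_t$ be the edge density of $Y_t$ among within-group pairs minus its edge density among between-group pairs. For a fixed level $\delta>0$, the *date of polarization* is $\tau=\min\{t:Q_t\ge\delta\}$.

A node at $z$ has expected degree of order $nr(z)$. Under $\operatorname{Dir}(\alpha)$, the variable $r$ has law $\operatorname{Beta}(\sum_{j\le p}\alpha_j,\alpha_{p+1})$. Let $\gamma_0$ be the minimum of $\sum_{j\le p}\alpha_j$ over the support of $F$. Let $\gamma\le\gamma_0$ be the minimum when we also include all vectors of the form (1), with the position and attractors ranging over $\Delta$. These exponents control the number of nodes of small degree.

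The population versions of the attractor and of the update are

$$a(z,\mu)=\frac{\int\langle z,w\rangle w\,\mu(dw)}{\int\langle z,w\rangle\,\mu(dw)},\qquad \Gamma(\mu,f)=\int\operatorname{Dir}\big(e^{\beta_1z+f(z)+\beta_4\mathbf 1}\big)\,\mu(dz).$$

In the mean-field limit all groups follow $\mu_{t+1}=\Phi_0(\mu_t)$, where $\Phi_0(\mu)=\Gamma(\mu,s\,a(\cdot,\mu))$. For signed measures $g$ of mass zero, define

$$P_\mu g=\Gamma(g,s\,a(\cdot,\mu)),\qquad G_\mu g=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Gamma\big(\mu,(s-1)a(\cdot,\mu)+a(\cdot,\mu+\epsilon g)\big).$$

These are compact operators on the space $H_0$ of Appendix A, and $D\Phi_0(\mu)=P_\mu+sG_\mu$.

**Assumption (S).** The laws $\mu_t$ converge weakly to a limit $\nu$. With $P=P_\nu$ and $G=G_\nu$, the operator $P+sG$ has spectral radius less than one.

Differences between groups are governed by $L=P+\theta G$. We write $\lambda$ for its spectral radius. The parameters

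$$\beta^h=\beta+h(0,1,-1,0)$$

all have the same trajectory $(\mu_t)$, but their growth rates $\lambda(h)$ can differ. Let $\mathbb P_h$ be the law of the process under $\beta^h$.

**Definition 2.** The parameter $\beta$ is *regular* if (S) holds and there is $h_0>0$ such that, for $|h|\le h_0$:

1. $\lambda(h)>1$, and $L$ has exactly one eigenvalue $\zeta=\pm\lambda(h)$ of this modulus. It is semisimple, with multiplicity independent of $h$.
2. Every eigenvector $g$ for $\zeta$ satisfies $\int z\,g(dz)\ne0$.
3. $\lambda'(h)\ne0$.

Other unstable eigenvalues are allowed. Theorem 4 gives explicit regular parameters.

## 3 Methodology

### 3.1 Overview

During the quiet period $Q_t$ is close to $V_n\lambda^{2t}/n$, with a random amplitude $V_n$. Given an estimate $\widehat\kappa$ of $\lambda^2$ at time $T$, we forecast

$$\widehat\tau=\left\lceil T+\frac{\log(\delta/Q_T)}{\log\widehat\kappa}\right\rceil.\tag{2}$$

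Whenever a formula in this section is undefined, we assign an arbitrary value.

### 3.2 Estimating the Growth Rate from Edge Counts

The ratio $\widetilde\kappa=Q_T/Q_{T-1}$ is consistent for $\lambda^2$. Its error, however, contains contributions from the other unstable eigenvalues and from the relaxation of $\mu_t$. We remove them by a constrained form of Prony's method.

Let $S$ be the forward shift, $(SQ)_t=Q_{t+1}$, and fix an integer $d$.

**Definition 3.** The *filtered estimate* is the first component of a minimizer $(\widehat\kappa,\widehat q)$ of

$$\max_{T-2d-1\le t\le T-d-1}\big|\big((S-\kappa)q(S)Q\big)_t\big|.$$

Here $\kappa\in[1,2\widetilde\kappa]$, and $q$ ranges over real monic polynomials of degree $d$ whose roots have modulus at most $(1-1/d)\widetilde\kappa$.

This estimate uses no embedding, and its formula involves neither $p$ nor $F$.

### 3.3 Estimating the Coefficients from Pendant Nodes

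Let $\widehat Z_0,\widehat Z_1$ be the $p$-dimensional adjacency spectral embeddings of $Y_0,Y_1$, and put $\epsilon_n=\log^{-2}n$.

1. Multiply $\widehat Z_1$ by an orthogonal matrix that minimizes the largest distance from a row to $\Delta^p=\{x\in[0,1]^p:\sum_j x_j\le1\}$. This is a variant of the simplicial embedding of [1]. Let $\widehat r_i$ be the resulting row sums.
2. Let $I_0$ be the set of isolated nodes of $Y_0$. Let $I_w$ consist of the nodes having exactly one neighbor $j$ in $Y_0$, where $j$ is in the same group and $|\widehat Z_{j,0}|\ge1-\epsilon_n$. Define $I_b$ likewise, with $j$ in a different group.
3. In each class, fit a beta distribution to the $\widehat r_i$ by matching two moments. Call the fitted parameters $(\widehat a_*,\widehat b_*)$, for $*\in\{0,w,b\}$.

We set

$$\widehat\beta_2=\log\frac{\widehat b_0}{\widehat b_w},\quad \widehat\beta_3=\log\frac{\widehat b_0}{\widehat b_b},\quad \widehat\beta_4=\log\frac{\widehat a_0}{p},\quad \widehat\beta_1=\log\widehat b_0-\widehat\beta_2-\widehat\beta_3-\widehat\beta_4.\tag{3}$$

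## 4 Main Results

### 4.1 Unstable groups separate at a logarithmic time

**Theorem 1.**

(a) Suppose that (S) holds and $\lambda<1$. For every $\delta>0$ there is $c>0$ such that $\tau>e^{cn}$ w.h.p.

(b) Suppose that $\beta$ is regular and $\gamma>1/2$. There are $\delta_0>0$ and random variables $V_n$ with the following properties. The $V_n$ converge in law to an almost surely positive quadratic form in a Gaussian vector. For each $\delta\le\delta_0$, w.h.p.,

$$t^*-\tfrac14<\tau<t^*+\tfrac54,\qquad t^*=\frac{\log(n\delta/V_n)}{2\log\lambda}.$$

In particular, $\tau=\log n/(2\log\lambda)+O_p(1)$.

From now on, $\delta\le\delta_0$ is fixed.

### 4.2 The date becomes predictable at time $\log_\lambda\log n$

**Theorem 2.** Let $\beta$ be regular and $T=o(\log n)$.

(a) Suppose that $\gamma>1/2$ and $T\to\infty$. For every sufficiently large fixed $d$, the filtered estimate and the forecast (2) satisfy

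$$\widehat\kappa-\lambda^2=O_p(\lambda^{-T}),\qquad \widehat\tau-\tau=O_p(1+\lambda^{-T}\log n).$$

If $\lambda^{-T}\log n\to0$, then $|\widehat\tau-\tau|\le1$ w.h.p. These statements also hold along any sequence $\mathbb P_{h_n}$ with $|h_n|\le h_0$, with $\lambda(h_n)$ in place of $\lambda$.

(b) Suppose that $\gamma>1$, $\lambda^{-T}\log n\to\infty$ and $\ell_n=o(\lambda^{-T}\log n)$. Every forecast $\widetilde\tau$ based on $(Z_t,Y_t)_{t\le T}$, even one that knows $\beta$ and $F$, satisfies

$$\inf_{|h|\le h_0\lambda^{-T}}\mathbb P_h\big(|\widetilde\tau-\tau|\le\ell_n\big)\longrightarrow0.$$

On the interval in (b) we have $\lambda(h)^T\asymp\lambda^T$, so the two bounds match. The condition $T=o(\log n)$ is harmless, since later snapshots can be discarded.

**Corollary 1.** Let $\beta$ be regular and $\gamma>1$. If $T-\log_\lambda\log n\to+\infty$, the edge counts determine $\tau$ to within one step w.h.p. If $T-\log_\lambda\log n\to-\infty$, then for every forecast and every fixed tolerance, the worst-case probability of success tends to zero.

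### 4.3 Pendant nodes remove the threshold

**Theorem 3.** Suppose that $\gamma_0<1$. For every $\beta$, the estimate (3) satisfies $\widehat\beta-\beta=O_p(\log^{-2}n)$.

Suppose also that $\beta$ is regular and $\gamma>1/2$. Let $\widehat\kappa$ be the squared growth rate computed from $\widehat\beta$ and $F$. Then (2) satisfies $|\widehat\tau-\tau|\le1$ w.h.p., for every $T\to\infty$ with $T=o(\log n)$.

Thus the constant $1$ in the hypothesis $\gamma>1$ of Theorem 2(b) cannot be lowered.

### 4.4 The assumptions hold on explicit parameter ranges

**Theorem 4.** Write $N=e^{\beta_4}$.

(a) If $\beta_1=s=0$, then (S) holds for every $F$, and

$$\lambda=\frac{|\theta|\,N(pN+2)}{(pN+1)((p+1)N+1)}\quad(p\ge2),\qquad \lambda=\frac{|\theta|N}{2N+1}\quad(p=1).$$

If $\lambda>1$, every parameter in a neighborhood of $\beta$ in $\mathbb R^4$ is regular.

(b) Fix $|\beta_1|<2$ and $|\beta_1+s|<p+1$. For all large $N$ there is a fixed point $\nu$ such that (S) holds whenever $\mu_0$ is sufficiently close to $\nu$ in the weak topology. For such starts:

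- If $|\beta_1+\theta|<p+1$, then $\lambda<1$ for large $N$.
- If $|\beta_1+\theta|>p+1$ on a compact interval $\Theta$, then $\lambda\to|\beta_1+\theta|/(p+1)$ on $\Theta$ as $N\to\infty$. For each large $N$, the parameter is regular for all but finitely many $\theta\in\Theta$.

**Remark 1.** The simulations of [1] use $K=3$, $p=2$ and $(\beta_1,\beta_2,\beta_3)=(1,1,-4)$, for which the limit in (b) is $4/3$. Part (b) is asymptotic and local, so it does not certify their choice $\beta_4=5$ or their initial law.

**Remark 2.** From a well-mixed start, $\beta_3<0$ is neither sufficient nor necessary for polarization in subexponential time. In family (a), a small negative $\beta_3$ gives $\lambda<1$. A large positive $\beta_3$ gives $\zeta<-1$, and the groups separate while exchanging sides at each step.

## 5 Discussion

Theorems 2 and 3 locate the information that makes an early warning possible. When nodes of small degree are rare, it lies in the collective fluctuation of the groups, and seeing the latent positions does not move the threshold. When pendant nodes are plentiful, one transition estimates the coefficients well enough, and further snapshots serve only to measure the amplitude. In Theorem 4(a) with large $\beta_4$, both situations occur for the same $\beta$ and different initial laws.

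We have not treated unequal groups, the critical case $\lambda=1$, or a dominant eigenvalue that is complex or not semisimple. The forecasting threshold also remains open when $\gamma\le1/2$, and when $\gamma\le1\le\gamma_0$.

## A Proof of Main Results

**Settings.** We use $(u,r)$ as coordinates. They range over a compact convex body $\Omega$ of dimension $p$, on which $a(\cdot,\mu)$ is smooth. Let $H$ be the dual of the Sobolev space $W^{p,2}(\Omega)$, and let $H_0$ be its subspace of mass zero. Since $W^{p,2}(\Omega)$ embeds compactly in $C(\Omega)$, probability measures form a bounded subset of the Hilbert space $H$, and their weak convergence implies norm convergence. All concentration vectors of the process lie in a fixed compact subset of $(0,\infty)^{p+1}$.

Let $x_t\in H^K$ collect the empirical laws of the groups. For $x\in H^K$, write $\bar x$ for the average of its components and $x_{-k}$ for the average without component $k$. Let $\mathfrak m g$ be the first $p$ coordinates of $\int z\,dg$. Define

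$$\Phi(x)_k=\Gamma\big(x_k,\beta_2a(\cdot,x_k)+\beta_3a(\cdot,x_{-k})\big),\qquad \mathcal Q(x)=\frac1{K-1}\sum_k|\mathfrak m(x_k-\bar x)|^2.$$

Put $v_t=x_t-(\mu_t,\dots,\mu_t)$, $\xi_0=v_0$ and $\xi_{t+1}=x_{t+1}-\Phi(x_t)$. With $J_t=D\Phi(\mu_t,\dots,\mu_t)$, Lemma 1 gives

$$v_{t+1}=J_tv_t+\xi_{t+1}+R_t,\qquad \|R_t\|\le C\|v_t\|^2.\tag{4}$$

For regular $\beta$, the estimates in Appendix B are uniform over $|h|\le h_0$. So are the bounds on $\tau$ and $\widehat\tau$ derived from them.

### A.1 Theorem 1

*Proof.* (a) By Lemma 1, $J_t$ converges to an operator of spectral radius less than one. Hence $\|J_{t-1}\cdots J_j\|\le C\rho^{t-j}$ for some $\rho<1$. If $\|\xi_j\|\le\epsilon$ for all $j\le t$, then (4) gives

$$\|v_t\|\le C\epsilon+C\max_{j<t}\|v_j\|^2.$$

For small $\epsilon$, induction yields $\|v_t\|\le2C\epsilon$ and $\mathcal Q(x_t)<\delta/2$. By Lemma 2, the events $\|\xi_t\|>\epsilon$ and $|Q_t-\mathcal Q(x_t)|>\delta/2$ have exponentially small probability, uniformly in $t$. A union bound proves (a).

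(b) Take $W_n,\Xi,y_t$ from Lemma 3. Set $V_n=\mathcal Q(W_n)$ and $q_t=V_n\lambda^{2t}/n$. Condition 2 of Definition 2 gives $V_n\asymp\|W_n\|^2$, so the assertion about the limit of $V_n$ follows from Lemma 3.

Let $t_1=\lfloor\frac14\log_\lambda n\rfloor$. For $t\le t_1$ we have $\mathcal Q(x_t)\le C\Xi^2n^{-1/2}$. For $t\ge t_1$, inequality (9) of Lemma 3 gives

$$\|\sqrt n\,\zeta^{-t}v_t-W_n\|\le o_n+Cn^{-1/2}\sum_{t_1\le j<t}\lambda^jy_j^2,\qquad o_n=C\Xi\rho^{t_1}+C\Xi^2n^{-1/4}.$$

Here $o_n/\|W_n\|=o_p(1)$. On the event $o_n\le\|W_n\|/2$, induction shows that $y_t\le2\|W_n\|$ as long as $q_t\le c$. In that range the right side is at most $o_n+C\|W_n\|\sqrt{q_t}$.

By Lemma 2, $\max_{t\le\log^2n}|Q_t-\mathcal Q(x_t)|=O_p(n^{-1}\log n)$. This is negligible compared with $q_{t_1}\asymp V_nn^{-1/2}$. Therefore $\tau>t_1$ w.h.p., and uniformly over $t\ge t_1$ with $q_t\le c$,

$$|Q_t/q_t-1|\le o_p(1)+C\sqrt{q_t}.$$

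Choose $\delta_0$ so small that, w.h.p., $\lambda^{-1/2}<Q_t/q_t<\lambda^{1/2}$ for all $t\ge t_1$ with $q_t\le\lambda^3\delta_0$. Since $q_t=\delta\lambda^{2(t-t^*)}$, we get $Q_t<\delta$ for $t\le t^*-\frac14$. We also get $Q_t>\delta$ at the integer in $[t^*+\frac14,t^*+\frac54)$. ∎

### A.2 Theorem 2

*Proof.* **Upper bound.** Put $X_t=nQ_t$. If $t\to\infty$ and $t=o(\log n)$, Lemmas 2 and 3 give

$$X_t=V_n\lambda^{2t}(1+o_p(1)).\tag{5}$$

In particular, $\widetilde\kappa=\lambda^2+o_p(1)$. Let $q_*$ be the polynomial of Lemma 4, multiplied by a power of the variable so that its degree is $d$. For large $d$, the pair $(\lambda^2,q_*)$ is feasible in Definition 3 w.h.p. Hence the minimum there is $O_p(\lambda^T/n)$.

Let $t_0=T-2d-1$ and $X'=q_*(S)X$. Applying $q_*(S)$ to the $d+1$ minimized residuals gives

$$\big((S-\widehat\kappa)\widehat q(S)X'\big)_{t_0}=O_p(\lambda^T).$$

By Lemma 4, $X'_{t+1}=\lambda^2X'_t+O_p(\lambda^T)$ for $t_0\le t\le t_0+d$. The coefficients of $(S-\widehat\kappa)\widehat q(S)$ are $O_p(1)$, so

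$$(\lambda^2-\widehat\kappa)\,\widehat q(\lambda^2)\,X'_{t_0}=O_p(\lambda^T).$$

The constraint on the roots makes both $|\widehat q(\lambda^2)|$ and $|q_*(\lambda^2)|$ at least $(\lambda^2/(2d))^d$ w.h.p. By (5), $X'_{t_0}=q_*(\lambda^2)V_n\lambda^{2t_0}(1+o_p(1))$. Thus $\widehat\kappa-\lambda^2=O_p(\lambda^{-T})$.

By (5) again, the quantity inside the ceiling in (2) equals

$$t^*+o_p(1)+O_p(|\widehat\kappa-\lambda^2|\log n).\tag{6}$$

Theorem 1 now gives $|\widehat\tau-\tau|\le\frac54+o_p(1)+O_p(\lambda^{-T}\log n)$. Since $\widehat\tau-\tau$ is an integer, (a) follows.

**Lower bound.** Let $\mathbb P_h^T$ be the law of $(Z_t,Y_t)_{t\le T}$. Only the Dirichlet transitions depend on $h$, which shifts $\log\alpha_{i,t+1}$ by $h(A^w_{i,t}-A^b_{i,t})$. On a compact parameter set, the Kullback–Leibler divergence between Dirichlet laws is at most a constant times the squared parameter distance. The chain rule gives

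$$\operatorname{KL}(\mathbb P_0^T\,\|\,\mathbb P_h^T)\le Ch^2\sum_{t<T}\sum_i\mathbb E_0|A^w_{i,t}-A^b_{i,t}|^2.$$

We have $|a(z,x_{t,k})-a(z,x_{t,-k})|\le C\|v_t\|$, by smoothness when $v_t$ is small and by boundedness otherwise. Lemmas 2(iii) and 3 therefore bound the inner sum by $C+Cn\mathbb E_0\|v_t\|^2\le C\lambda^{2t}$. Hence

$$\operatorname{KL}(\mathbb P_0^T\,\|\,\mathbb P_h^T)\le Ch^2\lambda^{2T}.\tag{7}$$

Fix a large integer $M$, and let $h_j=j\lambda^{-T}/M^2$ for $1\le j\le M$. By (7) and Pinsker's inequality, each $\mathbb P^T_{h_j}$ is within $C/M$ of $\mathbb P_0^T$ in total variation.

Under $\mathbb P_{h_j}$ we have $\tau=t_j+O_p(1)$, where $t_j=\log n/(2\log\lambda(h_j))$. Since $\lambda'\ne0$, the $t_j$ are separated by at least $c\lambda^{-T}\log n/M^2$. Choose $\ell_n'=o(\lambda^{-T}\log n)$ with $\ell_n'-\ell_n\to\infty$. For large $n$ the events $\{|\widetilde\tau-t_j|\le\ell'_n\}$ are disjoint, so one of them has $\mathbb P_0$-probability at most $1/M$. For that $j$,

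$$\mathbb P_{h_j}(|\widetilde\tau-\tau|\le\ell_n)\le(1+C)/M+o(1).$$

Let $n\to\infty$ and then $M\to\infty$. ∎

### A.3 Theorem 3

*Proof.* We use the following case of [11, Theorem 26]. If a random dot product graph has a rank-$p$ probability matrix whose $p$th eigenvalue is at least $cn$, then w.h.p., after an orthogonal transformation, every row of its spectral embedding is within $Cn^{-1/2}\log^2n$ of the true position. The eigenvalue condition holds w.h.p. at times $0$ and $1$ by Hoeffding's inequality, because our Dirichlet laws have uniformly positive definite second moments.

**Alignment.** Each of these laws gives mass at least $c\epsilon^C$ to the $\epsilon$-neighborhood of a vertex. So w.h.p., at both times, every group has at least $n\log^{-C}n$ nodes within $\epsilon_n/2$ of each $\mathbf e_k$, $k\le p$.

Let $O$ be the orthogonal discrepancy between the fitted and the correct alignment at time $1$. By minimality, $O$ maps every true position to within $Cn^{-1/2}\log^2n$ of $\Delta^p$. It therefore maps each basis vector to a unit vector within $C\epsilon_n$ of $\Delta^p$. Since $|x|^2\le\max_jx_j$ on $\Delta^p$, such a unit vector is within $C\epsilon_n$ of a basis vector. Thus $O$ is within $C\epsilon_n$ of a permutation matrix, and

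$$\max_i|\widehat r_i-r(Z_{i,1})|=O_p(\epsilon_n).$$

**Class sizes.** Let $\Lambda=\{i:1/(2n)\le r(Z_{i,0})\le1/n\}$. Since $0<\gamma_0<1$, we have $n^c\le|\Lambda|\le n^{1-c}$ w.h.p. Condition on $Z_0$. The expected number of edges inside $\Lambda$ is at most $|\Lambda|^2/n^2=o(1)$. The sets of edges from different nodes of $\Lambda$ to its complement are independent.

A node of $\Lambda$ has no such edge with probability at least $1/4$. With probability at least $c\log^{-C}n$ it has exactly one, ending in a prescribed group at a node within $\epsilon_n/2$ of some $\mathbf e_k$, $k\le p$. Hence $I_0,I_w,I_b$ each have at least $n^{c'}$ members w.h.p.

**Moments.** Expected degrees are at least $cnr(Z_{i,0})$ w.h.p. By Chernoff's bound, every node of degree at most one then has $r(Z_{i,0})\le Cn^{-1}\log n$ w.h.p. The neighbor of a node in $I_w\cup I_b$ lies within $C\epsilon_n$ of some $\mathbf e_k$, $k\le p$. Given $(Z_0,Y_0)$, the $r(Z_{i,1})$ are therefore independent beta variables, with parameters within $C\epsilon_n$ of the following values.

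| Class | First parameter | Second parameter |
|---|---|---|
| $I_0$ | $pe^{\beta_4}$ | $e^{\beta_1+\beta_2+\beta_3+\beta_4}$ |
| $I_w$ | $(p-1+e^{\beta_2})e^{\beta_4}$ | $e^{\beta_1+\beta_3+\beta_4}$ |
| $I_b$ | $(p-1+e^{\beta_3})e^{\beta_4}$ | $e^{\beta_1+\beta_2+\beta_4}$ |

The sample moments have error $O_p(\epsilon_n+n^{-c'/2})$, and beta parameters are smooth functions of the first two moments. This proves $\widehat\beta-\beta=O_p(\epsilon_n)$.

**Forecast.** Assumption (S) persists near $\beta$, and $\nu$ and $L$ depend smoothly on $\beta$ by the implicit function theorem. At a nearby $\beta'$, the restriction of $L$ to its dominant spectral subspace is represented by a matrix $\zeta I+O(|\beta'-\beta|)$. Thus $\widehat\kappa-\lambda^2=O_p(\log^{-2}n)$. Apply (6) and Theorem 1. ∎

### A.4 Theorem 4

The model is invariant under permutations of the first $p$ coordinates. The sum-zero vectors of $\mathbb R^{p+1}$ split into the trivial representation, spanned by $(1,\dots,1,-p)$, and the standard representation of dimension $p-1$. By Schur's lemma, an equivariant operator on a single copy of either is a scalar.

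*Proof of (a).* Here $\Phi_0$ is constant with value $\nu=\operatorname{Dir}(N\mathbf 1)$, and $P=0$. The operator $G$ takes values among the measures $\frac{d}{d\epsilon}\big|_0\operatorname{Dir}(Ne^{\epsilon v})$ with $\sum_j v_j=0$. Such a measure has first moment $v/(p+1)$. Dirichlet moments give

$$a(z,\operatorname{Dir}(\alpha))=\frac1{1+\sum_j\alpha_j}\left(\alpha+\frac{\sum_{j\le p}z_j\alpha_j\mathbf e_j}{\langle z,\alpha\rangle}\right).$$

Differentiating and averaging over $z\sim\nu$, we find that $G$ acts on these measures by

$$v\mapsto\frac{Nv+\mathbb E[\operatorname{diag}(u)-uu^T]v}{(p+1)N+1}.$$

The first $p$ coordinates of $u$ are $\operatorname{Dir}(N,\dots,N)$. The expectation is therefore $N/(pN+1)$ on the standard representation and $0$ on the trivial one. This gives the formulas for $\lambda$.

For nearby parameters, $\Phi_0$ maps into the laws whose first moments are at least $c$. On that set its Lipschitz constant in total variation is $O(|\beta_1|+|s|)$. It therefore has a unique, globally attracting, permutation-invariant fixed point, which varies smoothly with $\beta$. The dominant spectral subspace of $L$ remains a single irreducible representation, so $L$ is scalar on it. The other requirements of Definition 2 persist by continuity. ∎

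*Proof of (b).* Let $\sigma$ be the softmax map and $o=\mathbf 1/(p+1)$. For a law with mean and covariance $\mathsf m=(m,\Sigma)$, the attractor is $a(z,\mathsf m)=m+\Sigma u/\langle u,m\rangle$. We use this formula for all pairs near $(o,0)$ in which $m$ has sum one and $\Sigma$ is symmetric with zero row sums. Put

$$y_{\mathsf m}(z)=\beta_1z+s\,a(z,\mathsf m),\qquad \mathcal D\phi(y)=\int\phi\,d\operatorname{Dir}(Ne^y).$$

**Contraction.** If $Z\sim\operatorname{Dir}(\alpha)$ and $B\sim\operatorname{Beta}(\epsilon,\sum_k\alpha_k)$ are independent, then $Z'=Z+B(\mathbf e_j-Z)$ has law $\operatorname{Dir}(\alpha+\epsilon\mathbf e_j)$. In this coupling $|Z'-Z|_1=2(Z'_j-Z_j)$, and the same identity holds for $u$. The derivatives of $2\mathbb EZ_j$ and $2\mathbb Eu_j$ in $\log\alpha_j$ are at most $1/2$. Hence, for $\ell_1$-Lipschitz constants on a box containing the range of $y_{\mathsf m}$,

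$$\operatorname{Lip}\mathcal D(\psi\circ y_{\mathsf m})\le(|\beta_1|/2+C|\Sigma|)\operatorname{Lip}\psi\le\varrho\operatorname{Lip}\psi.\tag{8}$$

Here $\varrho<1$ is independent of $N$, provided $\mathsf m$ is close to $(o,0)$.

**Convergence of derivatives.** Suppose that uniformly bounded functions $\phi_N$ converge to $\phi$ locally in $C^1$ on the interior of $\Delta$. We claim that $\mathcal D\phi_N\to\phi\circ\sigma$ locally in $C^1$. We have

$$\partial_j\mathcal D\phi_N=\alpha_j\operatorname{Cov}(\phi_N(Z),\log Z_j),\qquad \mathbb E|Z-\sigma(y)|^4=O(N^{-2}),\qquad \operatorname{Var}\log Z_j=O(N^{-1}).$$

Up to $o(N^{-1/2})$ in $L^2$, the variable $\phi_N(Z)$ is an affine function of $Z$ with gradient $\nabla\phi(\sigma(y))$. The remainder contributes $o(1)$ by Cauchy–Schwarz. The affine part gives the claimed derivative, because $\mathbb EZ=\sigma(y)$.

**The fixed point.** By (8), the chain $z\mapsto\operatorname{Dir}(Ne^{y_{\mathsf m}(z)})$ is a Wasserstein contraction in the variable $y$. It has a unique stationary law, whose moments $\Psi_N(\mathsf m)$ are continuous in $\mathsf m$. One step differs from its deterministic limit by $O(N^{-1/2})$. Hence $\Psi_N$ converges uniformly to $\Psi_\infty(\mathsf m)=(z_*,0)$, where $z_*=\sigma(y_{\mathsf m}(z_*))$.

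At $(o,0)$ we have $\partial z_*/\partial m=sI/(p+1-\beta_1)$. Since $\beta_1+s\ne p+1$, the map $I-D\Psi_\infty$ is invertible there. Brouwer degree, applied within the permutation-invariant pairs, gives fixed points $\mathsf m_N\to(o,0)$ of $\Psi_N$. The associated stationary laws $\nu$ are permutation-invariant fixed points of $\Phi_0$, and $\nu\to\delta_o$.

**The spectrum.** The adjoint of $P$ is $\phi\mapsto(\mathcal D\phi)\circ y_{\mathsf m_N}$. Applying (8) to $\psi=\mathcal D\phi$, for an eigenfunction $\phi$ modulo constants, shows that $P$ has spectral radius at most $\varrho$.

Write $G=\mathcal G\mathcal M$, where $\mathcal Mg=(\int z\,dg,\int(z-m)(z-m)^Tdg)$ is the variation of the moments and

$$(\mathcal G\dot{\mathsf m})(\phi)=\int\nabla\mathcal D\phi(y_{\mathsf m_N}(z))\cdot\partial_{\mathsf m}a(z,\mathsf m_N)[\dot{\mathsf m}]\,\nu(dz).$$

The coupling and (8) give $\|\mathcal MP^k\mathcal G\|\le C\varrho^k$. Iterating the convergence of derivatives shows that each of these matrices converges as $N\to\infty$. The limiting covariance rows vanish, since $(z-o)(z-o)^T$ has zero derivative at $o$. The limiting mean-to-mean block is $\beta_1^k(p+1)^{-k-1}I$. Consequently,

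$$\det\Big(I-\theta\sum_{k\ge0}\omega^{-k-1}\mathcal MP^k\mathcal G\Big)\longrightarrow\Big(1-\frac{\theta}{(p+1)\omega-\beta_1}\Big)^p,$$

uniformly for $|\omega|\ge(1+\varrho)/2$ and bounded complex $\theta$.

By the Weinstein–Aronszajn formula [12, IV.6], outside the spectrum of $P$ the zeros of this determinant are the eigenvalues of $P+\theta G$, with their algebraic multiplicities. If $|\beta_1+\theta|<p+1$, there are none of modulus at least one for large $N$. The case $\theta=s$ shows that $\nu$ is locally attracting and gives (S).

For $\theta\in\Theta$, apply the same argument and Hurwitz's theorem on each isotypic component. The spectrum outside the open unit disk comes from one trivial representation and, if $p\ge2$, one standard representation. The corresponding eigenvalues are real, semisimple and analytic in $\theta$. They converge, with their derivatives, to $(\beta_1+\theta)/(p+1)$. Two such branches either coincide or cross finitely often in $\Theta$. This gives conditions 1 and 3 of Definition 2 away from the crossings.

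Finally, an eigenvector $g$ gives a nonzero null vector $\mathcal Mg$ of the matrix in the determinant. The covariance rows of that matrix tend to those of the identity. So the mean component of $\mathcal Mg$ is nonzero for large $N$, which is condition 2. ∎

## B Supporting Lemmas

### B.1 Lemmas for Theorem 1

Lemma 1 linearizes the dynamics, and Lemma 2 shows that the noise from the edges is smaller than the noise from the positions. Lemma 3 identifies the amplitude of the growing mode.

**Lemma 1.** The maps $\Phi_0$ and $\Phi$ are smooth wherever the first $p$ moments $\int z_j\,dx_k$ of each argument are positive. The operator $P_\mu$ is compact, and $G_\mu$ has finite rank. On $H_0^K$, the derivative $J_t$ acts as $P_{\mu_t}+sG_{\mu_t}$ on the diagonal, and as $L_t=P_{\mu_t}+\theta G_{\mu_t}$ on the *contrasts* $\{g:\sum_k g_k=0\}$. Under (S), equation (4) holds. Moreover, with $J=D\Phi(\nu,\dots,\nu)$, there is $\rho<1$, exceeding the spectral radius of $P+sG$, such that

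$$\|\mu_t-\nu\|+\|J_t-J\|\le C\rho^t.$$

*Proof.* Logarithms of Dirichlet coordinates have moments of all orders. So each derivative of $y\mapsto\int\phi\,d\operatorname{Dir}(e^y)$ is locally bounded by a constant times $\|\phi\|_\infty$. The attractor is smooth in $u$ and in the first two moments of its second argument. Thus $\Phi(x)_k=\mathcal K_kx_k$, where the operator $\mathcal K_k$ depends smoothly on finitely many moments of $x$. Its adjoint maps boundedly into $C^{p+1}(\Omega)$, so it is compact. The same applies to $\Phi_0$.

The formula for $J_t$ follows from the chain rule, since $g_{-k}=-g_k/(K-1)$ for a contrast. The bound on $R_t$ is Taylor's theorem for small $v_t$, and follows from boundedness otherwise. Convergence to a linearly stable fixed point of a smooth map is exponential. ∎

For $i$ in group $k$, put $E_{i,t}=\big(A^w_{i,t}-a(Z_{i,t},x_{t,k}),\ A^b_{i,t}-a(Z_{i,t},x_{t,-k})\big)$. Write $\xi_t=\eta_t+b_t$, where $\eta_0=\xi_0$ and, for $t\ge1$,

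$$\eta_{t,k}=\frac Kn\sum_{i\in\text{group }k}\big(\delta_{Z_{i,t}}-\operatorname{Dir}(\alpha_{i,t})\big).$$

**Lemma 2.** The following hold uniformly in $t$.

(i) $\mathbb E|Q_t-\mathcal Q(x_t)|^2\le Cn^{-2}$ and $\mathbb E\|\eta_t\|^2\le C/n$.

(ii) If $\gamma>1/2$, then $\mathbb E\|b_t\|^2=o(1/n)$.

(iii) If $\gamma>1$, then $\sum_i\mathbb E|E_{i,t}|^2\le C$.

(iv) For each $\epsilon>0$, $\mathbb P(\|\xi_t\|+|Q_t-\mathcal Q(x_t)|>\epsilon)\le C_\epsilon e^{-c_\epsilon n}$.

*Proof.* Expanding the dot products gives $\mathbb E[Q_t\mid Z_t]=\mathcal Q(x_t)+O(1/n)$, and each density averages order $n^2$ independent edges. The summands of $\eta_t$ are bounded, centered and conditionally independent. This proves (i).

By Hoeffding's inequality, all coordinates of all group means are at least $c$, except with probability $Ce^{-cn}$. Condition on such a $Z_t$, and put

$$\epsilon_i=(1+nr(Z_{i,t}))^{-1},\qquad \bar\epsilon=n^{-1}\sum_i\epsilon_i.$$

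Consider either attractor $A$ of node $i$. Let $D$ be the number of neighbors it averages, so that $\bar D=\mathbb ED\ge cnr(Z_{i,t})$. Let $\bar a$ be the mean of the eligible positions, weighted by their edge probabilities. It differs from the corresponding population attractor by $O(1/n)$, because only the term $j=i$ can be missing.

The sum $U=\sum_jY_{ij}(Z_j-\bar a)$ over eligible $j$ is centered and equals $D(A-\bar a)$, even when $D=0$. Thus

$$A-\bar a=U/\bar D+(A-\bar a)(\bar D-D)/\bar D.$$

Since $\mathbb E|U|^2+\operatorname{Var}D\le C\bar D$, we get $\mathbb E|A-\bar a|^2\le C/\bar D$. Taking expectations in the identity and using Cauchy–Schwarz gives $|\mathbb EA-\bar a|\le C/\bar D$. As attractors are bounded,

$$\mathbb E[|E_{i,t}|^2\mid Z_t]+|\mathbb E[E_{i,t}\mid Z_t]|\le C\epsilon_i.$$

Now $b_{t+1,k}=(K/n)\sum_{i\in\text{group }k}F_i$, where $F_i$ is the change in the Dirichlet law of node $i$ caused by $E_{i,t}$. By Taylor's theorem, $\|\mathbb EF_i\|+\mathbb E\|F_i\|^2\le C\epsilon_i$, still conditionally on $Z_t$. Each $F_i$ depends only on the edge variables at $i$, and a nonempty set of edges lies in at most two stars. The Hoeffding decomposition therefore gives $\operatorname{Var}\sum F_i\le2\sum\operatorname{Var}F_i$. Hence

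$$\mathbb E[\|b_{t+1}\|^2\mid Z_t]\le C(\bar\epsilon^{\,2}+\bar\epsilon/n).$$

For $0<\gamma'\le1$ with $\gamma'<\gamma$, we have $\epsilon_i\le(nr(Z_{i,t}))^{-\gamma'}$, and the beta moments $\mathbb E r^{-\gamma'}$ are bounded. Conditional independence of the positions yields $\mathbb E\bar\epsilon\le Cn^{-\gamma'}$ and $\mathbb E\bar\epsilon^{\,2}\le Cn^{-2\gamma'}$. Taking $\gamma'>1/2$ proves (ii), and taking $\gamma'=1$ proves (iii).

For (iv), bounded differences control $\eta_t$ and $Q_t$. Also $\|b_{t+1}\|\le Cn^{-1}\sum_i|E_{i,t}|$. Choose $r_0>0$ so that $r\le r_0$ has uniformly small probability under our Dirichlet laws. Except with exponentially small probability, only a small fraction of nodes have $r\le r_0$. For all the other nodes, Hoeffding's inequality and a union bound make $|E_{i,t}|$ small. ∎

**Lemma 3.** Let $\beta$ be regular and $\gamma>1/2$. Let $\mathcal E$ be the space of contrasts with components in $\ker(L-\zeta)$. Put

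$$\Xi=\sqrt n\sum_{j\ge0}\lambda^{-j/2}\|\xi_j\|,\qquad y_t=\sqrt n\,\lambda^{-t}\|v_t\|.$$

Then $\mathbb E\Xi^2\le C$, and $y_t\le C\Xi$ for all $t$. There are $W_n\in\mathcal E$ and $\rho<1$ such that, for all $t$,

$$\|\sqrt n\,\zeta^{-t}v_t-W_n\|\le C\Xi\rho^t+Cn^{-1/2}\sum_{j<t}\lambda^jy_j^2.\tag{9}$$

Along any convergent sequence $h_n\in[-h_0,h_0]$, the vector $W_n$ converges in law to a centered Gaussian with nonzero covariance. In particular, $\log\|W_n\|=O_p(1)$ uniformly in $h$.

*Proof.* The bound on $\Xi$ follows from Lemma 2. The powers of $J/\zeta$ converge exponentially to a projection $\Pi$ onto $\mathcal E$. This is uniform in $h$, by compactness and the constancy of the multiplicity. The operators $U_{t,j}=\zeta^{j-t}J_{t-1}\cdots J_j$ satisfy

$$U_{t,j}=(J/\zeta)^{t-j}+\sum_{l=j}^{t-1}(J/\zeta)^{t-1-l}\zeta^{-1}(J_l-J)U_{l,j}.$$

They are bounded, by Gronwall's inequality. Letting $t\to\infty$ gives limits $\Pi_j$ with range in $\mathcal E$. After increasing $\rho<1$, we have $\|U_{t,j}-\Pi_j\|\le C\rho^{t-j}$, $\|\Pi_j-\Pi\|\le C\rho^j$ and $\rho\ge\lambda^{-1/2}$.

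Iterating (4) gives

$$\zeta^{-t}v_t=\sum_{j\le t}\zeta^{-j}U_{t,j}\xi_j+\sum_{j<t}\zeta^{-j-1}U_{t,j+1}R_j.$$

This proves (9) with $W_n=\sqrt n\sum_{j\ge0}\zeta^{-j}\Pi_j\xi_j$. It also gives $y_t\le C\Xi+Cn^{-1/2}\sum_{j<t}\lambda^jy_j^2$. By induction, $y_t\le2C\Xi$ while $\Xi\lambda^t/\sqrt n\le c$. For later $t$, the boundedness of $v_t$ gives $y_t\le C'\Xi$.

For the limit law, we may replace $\xi_j$ by $\eta_j$ by Lemma 2(ii). We may truncate the series with uniformly small $L^2$ error, and then replace $\zeta$ and $\Pi_j$ by their values at $\lim h_n$. Given the past, $\sqrt n\,\Pi_j\eta_j$ is a sum of independent centered vectors of size $O(n^{-1/2})$ in a finite-dimensional space. Its conditional covariance has a deterministic limit, because $v_{j-1}\to0$ and $n^{-1}\sum_i|E_{i,j-1}|\to0$ in probability. Successive conditioning of characteristic functions shows that finitely many such terms converge jointly to independent Gaussians.

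Differences of point masses span a dense subspace of $H_0$. So the continuous map $z\mapsto\Pi(\delta_z-\nu,0,\dots,0)$ is not constant, and the same is true with $\Pi_j$ for large $j$. Dirichlet laws have full support, so the corresponding Gaussian has nonzero covariance. ∎

### B.2 Lemma for Theorem 2

The last lemma shows that one fixed filter reduces $nQ_t$ to the level of its noise. The proof is a Carleman linearization: we follow polynomial functions of the state, on which the dynamics act linearly.

**Lemma 4.** Let $\beta$ be regular and $\gamma>1/2$. There is a real monic polynomial $q_*$, of degree bounded uniformly in $h$ and with roots of modulus at most $(1-c)\lambda^2$, such that for $t=o(\log n)$,

$$\big((S-\lambda^2)q_*(S)\,nQ\big)_t=O_p(\lambda^t).$$

*Proof.* Let $g_t=\mu_t-\nu$, and let $w_t$ be the contrast part of $\sqrt n\,v_t$. By (4) and Lemma 3, as long as $\lambda^{2t}\le\sqrt n$,

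$$w_{t+1}=L_tw_t+f_t,\qquad \|w_t\|\le C\Xi\lambda^t,\qquad \|f_t\|\le C(\sqrt n\|\xi_{t+1}\|+\Xi^2).$$

Choose an integer $m$ with $\rho^m\lambda\le1$. Let $\mathcal P_j$ be the space of bounded multilinear forms with $j$ arguments in $H_0$ and two contrast arguments. For $B=(B_j)$ in $\mathcal P=\bigoplus_{j<m}\mathcal P_j$, write

$$B[t]=\sum_{j<m}B_j(g_t,\dots,g_t,w_t,w_t).$$

Both $g_{t+1}$ and $L_t$ are smooth functions of $g_t$. Substitute their Taylor expansions into $B[t+1]$, and discard the terms that contain $f_t$ or have degree at least $m$ in $g_t$. This defines a bounded operator $\mathcal U$ on $\mathcal P$. Since $\|g_t\|^m\|w_t\|^2\le C\Xi^2\lambda^t$,

$$|B[t+1]-(\mathcal UB)[t]|\le\|B\|\lambda^t\omega_t,\qquad \omega_t=C(1+\Xi)^4(1+n\|\xi_{t+1}\|^2).\tag{10}$$

The operator $\mathcal U$ is block triangular. Its $j$th diagonal block precomposes a form with $P+sG$ in the first $j$ arguments and with $L$ in the last two. These blocks are compact by the Arzelà–Ascoli theorem, so $\mathcal U^m$ is compact.

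For $j\ge1$, the block has spectral radius at most $\rho\lambda^2$. For $j=0$, it has the semisimple eigenvalue $\lambda^2$, and the rest of its spectrum has modulus at most $(1-c)\lambda^2$. By triangularity, $\lambda^2$ is a simple pole of the resolvent of $\mathcal U$, and all its other spectral values have modulus at most $(1-c)\lambda^2$.

Choose $r_1\in(1,\lambda)$ so that the circle of radius $r_1$ misses the spectrum. Let $q_*$ be the characteristic polynomial of $\mathcal U$ on the finite-dimensional spectral subspace for the eigenvalues outside this circle, excluding $\lambda^2$. The same radius works for nearby $h$, so compactness gives uniform bounds.

Let $B\in\mathcal P_0$ be the bilinear form of $\mathcal Q$, and let $B'=(\mathcal U-\lambda^2)q_*(\mathcal U)B$. Then $\|\mathcal U^tB'\|\le Cr_1^t$. Telescoping (10) gives

$$|B'[t]|\le Cr_1^t\Xi^2+C\sum_{j<t}r_1^{t-1-j}\lambda^j\omega_j=O_p(\lambda^t),$$

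because $r_1<\lambda$, $\Xi=O_p(1)$ and $n\mathbb E\|\xi_j\|^2\le C$.

Finally, (10) and Lemma 2(i) give $nQ_{t+k}=(\mathcal U^kB)[t]+O_p(\lambda^t)$ for each fixed $k$. The filtered sequence therefore equals $B'[t]+O_p(\lambda^t)=O_p(\lambda^t)$. ∎
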